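\documentclass[12pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[left=1in, right=1in, top=1.1in,bottom=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\be}{\mathbf E}
\newcommand{\bp}{\mathbf P}
\newcommand{\ca}{\mathcal A}
\newcommand{\cac}{\mathcal C}
\newcommand{\cd}{\mathcal D}
\newcommand{\cf}{\mathcal F}
\newcommand{\cg}{\mathcal G}
\newcommand{\ch}{\mathcal H}
\newcommand{\ck}{\mathcal K}
\newcommand{\cp}{\mathcal P}
\newcommand{\cq}{\mathcal Q}
\newcommand{\crr}{\mathcal R}
\newcommand{\cv}{\mathcal V}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\vs}{\varsigma}
\newcommand{\tsi}{\tilde\sigma}
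\newcommand{\bsi}{\bar\sigma}
\newcommand{\bk}{\bar k}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\setlist[enumerate]{wide, labelwidth=!, labelindent=0pt, itemsep=.05in}

\begin{document}

\title[The critical temperature for rough relaxed control]
{The Critical Temperature for Relaxed Control of a Rough Noise Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
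We study entropy regularized control of a rough differential equation whose noise coefficient depends on the action. Actions are sampled from a relaxed control and held during a time $h$. Coefficients are smooth and bounded, and the main example of noise is a fractional Brownian motion with Hurst parameter $H>1/4$. We show that the entropy alone produces a nondegenerate limit as $h\to0$ when its weight, the temperature, is of order $h^{-2\min(H,1-H)}$, and we identify this limit. For $H>1/2$ the limit of the pathwise value solves a first order rough Hamilton-Jacobi-Bellman equation with a quadratic Hamiltonian. For $H=1/2$ the equation is of second order. For $H<1/2$, assuming that the actions move the state in a nondegenerate way along a family of tori, the Hamiltonian is a principal eigenvalue. The limit is then a new relaxed control problem, in which the Donsker-Varadhan information replaces the entropy. For $H\neq1/2$ we also find the limit of the non-anticipative value. It is the adapted version of the same problem, with the temperature divided by an explicit prediction constant. The order of the temperature is shown to be sharp for $H\ne1/2$ and nondegenerate systems on a torus.
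\end{abstract}

\maketitle

\section{Introduction}

This article is concerned with the continuous time description of exploration in a rough environment, when the actions of an agent modify its exposure to the noise. Let $U$ be a compact set of actions and let $\zeta$ be a $d$-dimensional rough path. The state of the system solves
\begin{equation}\label{eq:rde}
dx_t=b(x_t,a_t)\,dt+\si_j(x_t,a_t)\,d\zeta^j_t ,\qquad t\in[0,T].
\end{equation}
At each time $t_k=kh$ the agent selects a relaxed control, that is a probability measure $\ga_k$ on $U$. It draws an action from $\ga_k$ and holds it until $t_{k+1}$. Its aim is to maximize the expectation of
\begin{equation}\label{eq:reward}
\int_0^T r(x_t,a_t)\,dt+G(x_T)-\la h\sum_{t_k<T}\Ent(\ga_k|\mu),
\end{equation}
where $\Ent(\cdot|\mu)$ is the entropy relative to a reference measure $\mu$ and $\la\ge0$ is the \emph{temperature}. The problem is \emph{pathwise} if $\ga_k$ may depend on the whole trajectory of $\zeta$, and \emph{non-anticipative} if it only depends on the past. We ask what becomes of the optimal value $V^h_\la$ as $h\to0$.

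Two cases are well understood. Kim and Yang \cite{KY} treat systems without noise. For a Brownian noise and a non-anticipative agent, Wang, Zariphopoulou and Zhou \cite{WZZ} introduced an exploratory control problem at fixed temperature, whose dynamics were later derived from sampled actions \cite{BT,JOZ,Ko}. Chakraborty, Honnappa and Tindel \cite{CHT} proposed to extend both theories to rough signals. They keep the action out of $\si$ because of a degeneracy observed by Diehl, Friz and Gassiat \cite{DFG}: by timing the oscillations of $\zeta$, a controller can move the state at no cost. This restriction remains in the sequel \cite{ACHT}, where anticipation is also singled out as the main weakness of the pathwise approach. The known remedy for the degeneracy \cite{AC,ICC} is to penalize the irregularity in time of the control. Such a penalty is not suited to exploration, where the action is redrawn at every step.

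We show that no additional penalty is needed. The entropy in \eqref{eq:reward} prevents the degeneracy, provided the temperature is tuned to the roughness of the noise. To describe the results, let $\zeta$ be a fractional Brownian motion (fBm) with Hurst parameter $H>1/4$, or with any $H\in(0,1)$ if $d=1$. Let the coefficients be smooth and bounded. Write a bar for averages with respect to $\mu$, let $\tsi^a_j=\si_j(\cdot,a)-\bsi_j$, and set
\begin{equation}\label{eq:LQ}
Lf=\frac12\sum_{j}\int_U(\tsi_j^a)^2f\,\mu(da),
\qquad
\cq(f)=\sum_j\int_U(\tsi_j^af)^2\,\mu(da),
\end{equation}
where vector fields act as derivations. The critical temperature is
\begin{equation}\label{eq:crit}
\la\sim\ka\, h^{-2\beta},\qquad \beta=\min(H,1-H),\quad \ka\in(0,\infty).
\end{equation}
Our contributions are the following.

\begin{enumerate}[label=\textnormal{(\roman*)}]
\item
\emph{The exploratory equation for $H\ge1/2$.} Under \eqref{eq:crit} the pathwise value converges to the solution of the rough Hamilton-Jacobi-Bellman (HJB) equation
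\begin{equation}\label{eq:hjb-intro}
dv+\Big[\bar r+\bar b\cdot\nabla v+\frac1{2\ka}\cq(v)+\mathbf 1_{\{H=1/2\}}Lv\Big]dt+\bsi_j\cdot\nabla v\,d\zeta^j=0,
\qquad v_T=G .
\end{equation}
No nondegeneracy of $\si$ is required (Theorems \ref{thm:main} and \ref{thm:half}).

\item
\emph{The exploratory equation for $H<1/2$.} Here sampling creates a diffusion of diverging speed $h^{2H-1}$. We assume that $x=(y,z)$ with $z$ in a torus, that the noise coefficient of $y$ and the function $G$ depend on $y$ only, and that $L$ is nondegenerate in $z$ (Hypothesis \ref{hyp:fiber}). The pathwise value then converges to the solution of a first order rough HJB equation in $y$. Its Hamiltonian at $(y,p)$ is the principal eigenvalue of $\ka L+p\cdot\bar b^{y}+\bar r$ on the torus (Theorem \ref{thm:main}). The limit is again a relaxed control problem with an uncontrolled noise coefficient, as in \cite{CHT}. However, its action is the fast variable $z$, and the entropy is replaced by the Donsker-Varadhan information.

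\item
\emph{The non-anticipative problem.} For $H\ne1/2$ and under the same assumptions, the non-anticipative value converges to the adapted value of the same limiting problem, with $\ka$ replaced by $\ka/\rho_H$ (Theorem \ref{thm:main}). Here
\begin{equation}\label{eq:rhoH}
\rho_H=1-\frac{\Gamma(3/2-H)}{\Gamma(H+1/2)\,\Gamma(2-2H)} .
\end{equation}
In some cases $\zeta$ disappears from the limiting problem, for instance if $H<1/2$ and $x=z$. The non-anticipative value can then be computed asymptotically by pathwise optimization along a single trajectory, after a change of temperature. For $H<1/2$ and $x=z$ we also give an explicit asymptotically optimal policy. It uses the memory of the noise only through the forecast of the next increment (Corollary \ref{cor:adapted}).

\item
\emph{Sharpness.} Let $H\ne1/2$, and consider a nondegenerate system on a torus with $r=r(x)$ and $G=0$. Above the order \eqref{eq:crit} the agent gains nothing over the reference policy. Below it, and in particular at any fixed temperature, the value tends to $T\max r$ (Corollary \ref{cor:sharp}).
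\end{enumerate}

The three regimes already appear for $dx_t=a_t\,d\zeta_t$ on the circle, with $\mu$ uniform on $\{-1,1\}$, $r=r(x)$ and $G=0$. If $W$ is a Brownian motion, the limit of the pathwise value is
\[
\begin{cases}
\ \sup_{x}\int_0^T\big(r(x_t)-\frac\ka2|\dot x_t|^2\big)dt,& H>1/2,\\[3pt]
\ \ka\log\be\exp\big(\frac1\ka\int_0^Tr(x_0+W_t)\,dt\big),& H=1/2,\\[3pt]
\ T\times\big(\text{top eigenvalue of }\frac\ka2\partial_x^2+r\big),& H<1/2.
\end{cases}
\]
Notice also that $\rho_H$ vanishes only at $H=1/2$. Among the models considered here, the non-anticipative Brownian one of \cite{WZZ} is thus the only one in which the agent cannot time the noise.

The closest earlier results concern systems without control. Hairer and Li study fBm driven equations whose coefficients depend on an independent fast Markov process. They prove an averaging principle for $H>1/2$ in \cite{HL1}, and convergence in law to a diffusion after rescaling in \cite{HL2}. The speed $h^{2H-1}$ and the operator $L$ are the counterparts of the objects found there. In our setting the fast process is chosen by an agent who watches both the state and the noise, and we compute the price of biasing it. The pathwise statements can be read as Laplace principles for randomly switched equations, conditionally on the noise (Remark \ref{rem:gibbs}). This differs from the small noise large deviations of \cite{GG}. In finance, the possibility of timing an fBm is classical \cite{Ro}, and Guasoni, Mishura and R\'asonyi \cite{GMR} use the forecast of the next increment to solve a high frequency mean-variance problem. We are not aware of an earlier identification of the scale \eqref{eq:crit} for $H\ne1/2$, or of the corresponding limits.

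The proof combines several known devices. Test functions are transported by a rough flow, as in \cite{CHT}, the flow being here that of $\bsi$. For $H<1/2$ we add correctors as in Evans \cite{Ev}; Hamiltonians given by eigenvalues are familiar for Markovian slow-fast systems \cite{DV,FK}. Since the non-anticipative value has no finite dimensional state, we compare trajectories instead of value functions, by a version of the guide method of Krasovskii and Subbotin \cite{KS}. The penalization used for this purpose is a logarithmic cut-off in the spirit of \cite{YW}. The memory of the noise is handled by an averaging estimate which is uniform over all policies.

Let us also state what is not done. The case $H<1/2$ without Hypothesis \ref{hyp:fiber} is left open, as are unbounded coefficients. We identify the optimal value and do not analyze a learning algorithm. Finally, at the temperature \eqref{eq:crit} the coefficients $b$ and $r$ enter the limit only through their averages: the agent acts by timing the noise.

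Section \ref{sec:rough} contains the rough path material and the assumptions on the environment. In Section \ref{sec:sampled} we analyze one step of the sampled system. The limiting problems and their HJB equations are studied in Section \ref{sec:hjb}, and the convergence results are proved in Section \ref{sec:conv}.

\begin{notation}
Repeated indices $i,j$ are summed over $\{1,\dots,d\}$. The space of smooth functions which are bounded together with all their derivatives is $\cac_b^\infty$. The set of probability measures on $E$ is $\cp(E)$. We take $h=T/n\le1$. The constants $C,c,q>0$ are deterministic and may change from one line to the next. They never depend on $h$, on $k$ or on the policy.
\end{notation}

\section{Rough Path Notions}\label{sec:rough}

We first recall the estimates on rough flows which will be used, referring to \cite{FV} for the theory. We then describe our class of environments.

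\subsection{Rough flows}

Let $\zeta$ be a geometric $\al$-H\"older rough path over $\R^d$, with $\al\in(0,1)$. Its first two levels are $\delta\zeta_{st}$ and $\zeta^{2;ij}_{st}=\int_s^t\delta\zeta^i_{su}\,d\zeta^j_u$, the latter being a Young integral if $\al>1/2$. They satisfy
\begin{equation}\label{eq:geom}
\zeta^{2;ij}_{st}+\zeta^{2;ji}_{st}=\delta\zeta^i_{st}\,\delta\zeta^j_{st}.
\end{equation}
We write $\|\zeta\|_{[s,t]}$ for the homogeneous $\al$-H\"older rough path norm on $[s,t]$, and set $\omega_{st}=(t-s)^\al\|\zeta\|_{[s,t]}$. Thus $|\delta\zeta_{st}|+|\zeta^2_{st}|^{1/2}\le C\omega_{st}$. The next statement gathers the flow and Euler estimates of \cite[Chapters 10 and 11]{FV}.

\begin{proposition}\label{prop:flow}
Let $W_1,\dots,W_d$ be $\cac_b^\infty$ vector fields. The equation $dy=W_j(y)\,d\zeta^j$ generates a flow of smooth diffeomorphisms $\phi_{st}$. If $\omega_{st}\le M$, then for every integer $q$ and every $f\in\cac_b^\infty$,
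\begin{gather}
\|\phi_{st}-\mathrm{Id}\|_{\cac^q_b}+\|\phi_{st}^{-1}-\mathrm{Id}\|_{\cac^q_b}\le C\omega_{st},\label{eq:flow}\\
\big\|f\circ\phi_{st}-f-W_jf\,\delta\zeta^j_{st}-W_iW_jf\,\zeta^{2;ij}_{st}\big\|_{\cac^q_b}\le C\omega_{st}^3 .\label{eq:euler}
\end{gather}
The constant depends on $M,q,\al$ and on bounds for finitely many derivatives of $W$ and $f$.
\end{proposition}

An equation $dy=v_t\,dt+W_j(y)\,d\zeta^j$ with a bounded measurable drift is understood through the flow, namely
\begin{equation}\label{eq:var-const}
\phi_{st}^{-1}(y_t)=y_s+\int_s^tD\phi_{su}^{-1}(y_u)\,v_u\,du .
\end{equation}
This agrees with the usual definition for regular drifts. If $\omega_{st}\le M$, it follows from \eqref{eq:flow} that
\begin{equation}\label{eq:drift}
|y_t-y_s|\le C(\omega_{st}+t-s),
\qquad
\Big|\phi_{st}^{-1}(y_t)-y_s-\int_s^tv_u\,du\Big|\le C(t-s)\,\omega_{st}.
\end{equation}

\subsection{Rough environments}

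From now on $\zeta$ is random and adapted, as a rough path, to a filtration $(\cg_t)$ on a probability space $(\Omega,\cg_T,\bp)$. The filtration is the information of the agent. The \emph{pathwise case} is the one where $\cg_t=\cg_T$ for all $t$. Given $H\in(0,1)$, we set
\begin{gather*}
N_k=h^{-H}\omega_{t_kt_{k+1}},\qquad
\xi_k=h^{-H}\delta\zeta_{t_kt_{k+1}},\qquad
\xi^2_k=h^{-2H}\zeta^2_{t_kt_{k+1}},\\
\hat\xi_k=\be[\xi_k|\cg_{t_k}],\qquad
\hat\xi^2_k=\be[\xi^2_k|\cg_{t_k}].
\end{gather*}
As for $\zeta^2$, the superscript in $\xi^2_k$ and $\hat\xi_k^2$ refers to the level and is not a power.

\begin{hypothesis}\label{hyp:noise}
There are $H\in(0,1)$ and $\rho\in(0,1]$ such that the following holds. For every $q$ we have $\sup_{h,k}\be N_k^q<\infty$. Moreover, for both $Y_k=\hat\xi_k\otimes\hat\xi_k-\rho\,\mathrm{Id}$ and $Y_k=\hat\xi^2_k-\frac12\mathrm{Id}$,
\begin{equation}\label{eq:lln}
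\lim_{N\to\infty}\limsup_{h\to0}\ h\sum_{0\le l<\lfloor n/N\rfloor}\be\,\Big|\sum_{k=lN}^{lN+N-1}Y_k\Big|=0 .
\end{equation}
\end{hypothesis}

The number $\rho$ is the fraction of the variance of the next increment which the agent can predict. No Gaussian or Markov property will be used beyond the next proposition.

\begin{proposition}\label{prop:fbm}
Let $\zeta$ be the canonical lift of an fBm $B$ with independent components, with $H>1/4$ or $d=1$. Hypothesis \ref{hyp:noise} holds with $\rho=1$ in the pathwise case. If $H\ne1/2$ and $(\cg_t)$ is the natural filtration of $B$, it holds with $\rho=\rho_H$ given by \eqref{eq:rhoH}.
\end{proposition}

\begin{proof}
Take $\al<H$ close to $H$. The lift on an interval is a function of the increments on this interval, it commutes with shifts and dilations, and its H\"older norm has all moments \cite[Chapter 15]{FV}. We may therefore compute all laws with $h=1$, and the moment bound follows. By \eqref{eq:geom} and the symmetry between components, $\be\xi^2_0=\frac12\mathrm{Id}$.

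Extend $B$ to negative times. The unit shift $\vartheta$ on its increments is ergodic, so in the pathwise case \eqref{eq:lln} is the $L^1$ ergodic theorem. For the natural filtration, $Y_k=Y^{(k)}\circ\vartheta^k$, where $Y^{(k)}$ is defined as $Y_0$ but with conditioning on $(B_s)_{-k\le s\le0}$. By martingale convergence $Y^{(k)}\to Y^{(\infty)}$ in $L^1$. The ergodic theorem for $Y^{(\infty)}$ gives \eqref{eq:lln}, with $\rho$ equal to the variance of $\be[B^1_1|B_s,\,s\le0]$.

This variance is classical \cite{GN,NP}. In the moving average representation
\[
B^1_t=c_H\int_{-\infty}^t\big[(t-s)^{H-1/2}-(-s)_+^{H-1/2}\big]dW_s,
\qquad c_H^2=\frac{2H\,\Gamma(3/2-H)}{\Gamma(H+1/2)\Gamma(2-2H)},
\]
the processes $B^1$ and $W$ have the same past at time $0$. Hence $\rho=1-c_H^2/(2H)=\rho_H$. It is positive for $H\ne1/2$, since the kernel does not vanish for $s<0$.
\end{proof}

Let us label our conventions on localization and on error terms.

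\begin{notation}\label{not:err}
For $M\ge1$ we set
\[
\Omega_M=\{\|\zeta\|_{[0,T]}\le M\},
\qquad
\bk=n\wedge\min\{k:\|\zeta\|_{[0,t_k]}>M\}.
\]
Thus $\{k<\bk\}\in\cg_{t_k}$, and $\bk=n$ on $\Omega_M$. Let $Z_k=1+N_k+\be[N_k^2|\cg_{t_k}]$. We write $\crr_k$ for any random variable bounded in absolute value by $Ch^{1+c}Z_k^q$. We write $o(1)$ for any random variable bounded in absolute value by a $\cg_T$-measurable variable which does not depend on the policy and tends to $0$ in $L^1$ as $h\to0$. Finally $\be_0=\be[\,\cdot\,|\cg_0]$. Note that $\sum_k\crr_k=o(1)$ and $\be_0[o(1)]=o(1)$.
\end{notation}

In the following averaging lemma the weights may depend on the noise in an arbitrary way.

\begin{lemma}\label{lem:avg}
Let $Y_k$ be one of the two arrays of Hypothesis \ref{hyp:noise}. If the random matrices $f_k$ satisfy $|f_k|\le C$ for $k<\bk$ and $h\sum_{k+1<\bk}|f_{k+1}-f_k|\le Ch^c$, then
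$h\sum_{k<\bk}f_k\cdot Y_k=o(1)$.
The bound implicit in $o(1)$ depends on $(f_k)$ only through $C$ and $c$.
\end{lemma}

\begin{proof}
We may assume $c\le1$. Put $f_k=0$ for $k\ge\bk$, which adds one jump. Fix $N$ and let $k'=N\lfloor k/N\rfloor$. Then $h\sum_k|f_k-f_{k'}|^2\le CNh^c$. By the Cauchy-Schwarz inequality, the sum is bounded by
\[
Ch\sum_{l<\lfloor n/N\rfloor}\Big|\sum_{k=lN}^{lN+N-1}Y_k\Big|+C\big(Nh^{c}\big)^{1/2}\Big(h\sum_{k<n}|Y_k|^2\Big)^{1/2},
\]
where the second term also covers the last incomplete block. Let $N$ tend to infinity slowly enough as $h\to0$, and use \eqref{eq:lln}.
\end{proof}

\section{Rough differential equation with sampled actions}\label{sec:sampled}

In this section we define the control problem and carry out the optimization over one time step.

\subsection{Control setting}

The following hypothesis and Hypothesis \ref{hyp:noise} are in force in the rest of the paper.

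\begin{hypothesis}\label{hyp:coef}
The space $U$ is compact metric and $\mu\in\cp(U)$ has full support. The maps $b,\si_1,\dots,\si_d:\R^m\times U\to\R^m$ and $r:\R^m\times U\to\R$ are smooth in $x$. They are bounded and jointly continuous, and so are all their derivatives in $x$. The function $G$ is bounded and Lipschitz.
\end{hypothesis}

We write $b^a=b(\cdot,a)$ and $\si_j^a=\si_j(\cdot,a)$. Recall that $\bar f=\int f(\cdot,a)\mu(da)$, that $\tsi_j^a=\si_j^a-\bsi_j$, and that $L$ and $\cq$ are given by \eqref{eq:LQ}. From now on $\phi_{st}$ is the flow of $dx=\bsi_j(x)\,d\zeta^j$, and $\phi_t=\phi_{0t}$. The initial condition $x_0$ is fixed.

\begin{definition}\label{def:policy}
Take the product of $\Omega$ with a space carrying independent uniform variables $\upsilon_0,\upsilon_1,\dots$, and let $\cf_k=\cg_{t_k}\otimes\sigma(\upsilon_0,\dots,\upsilon_{k-1})$. A policy is a sequence $\ga$ of $\cf_k$-measurable variables $\ga_k\in\cp(U)$. The action $a_k$ is a fixed measurable function of $(\ga_k,\upsilon_k)$ whose law given $\ga_k$ is $\ga_k$. The state solves \eqref{eq:rde} with $a_t=a_k$ on $[t_k,t_{k+1})$. We let $J^h_\la(\ga)$ be the conditional expectation of \eqref{eq:reward} given $\cg_0$, and
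\[
V^h_\la=\esssup_\ga J^h_\la(\ga).
\]
\end{definition}

Let $R_0=T\|r\|_\infty+\|G\|_\infty$. The policy $\ga_k=\mu$ shows that $|V^h_\la|\le R_0$. For $0<\la'<\la$ we have $J^h_\la\ge\frac\la{\la'}J^h_{\la'}-(\frac\la{\la'}-1)R_0$, and therefore
\begin{equation}\label{eq:cont-la}
0\le V^h_{\la'}-V^h_\la\le\Big(\frac\la{\la'}-1\Big)\big(R_0-V^h_{\la'}\big).
\end{equation}
We shall use the Gibbs identity. If $D$ is bounded on $U$, $\theta>0$ and $\ga^*\propto e^{D/\theta}\mu$, then
\begin{equation}\label{eq:gibbs}
\int D\,d\ga-\theta\Ent(\ga|\mu)=\theta\log\int e^{D/\theta}d\mu-\theta\Ent(\ga|\ga^*).
\end{equation}

\begin{remark}\label{rem:gibbs}
In the pathwise case, a backward induction based on \eqref{eq:gibbs} gives
\[
V^h_\la=\la h\,\log\int_{U^n}\exp\Big(\frac1{\la h}\Big[\int_0^Tr(x_t,a_t)\,dt+G(x_T)\Big]\Big)\mu^{\otimes n}(da).
\]
This is the representation used in \cite{DE}. It involves one trajectory of the noise and independent actions of law $\mu$.
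\end{remark}

\subsection{Expansion over one step}

Write $x_k=x_{t_k}$, and let
\[
x_k^+=\phi_{t_kt_{k+1}}^{-1}(x_{k+1})
\]
be the next position, pulled back by the averaged flow.

\begin{lemma}\label{lem:step}
Let $\Theta^a_{ij}=\tsi^a_i\tsi^a_j+[\bsi_i,\tsi^a_j]$. Uniformly for $f$ in a bounded subset of $\cac_b^\infty$, and with $a=a_k$,
\begin{multline}\label{eq:step}
f(x_k^+)-f(x_k)=\big(h^H\xi^j_k\,\tsi^a_jf+h^{2H}\xi_k^{2;ij}\,\Theta^a_{ij}f+h\,b^af\big)(x_k)\\
+O\big((h^{3H}+h^{1+H})Z_k^3\big).
\end{multline}
Moreover $\frac12\int\Theta^a_{jj}\,\mu(da)=L$ and $\int_{t_k}^{t_{k+1}}r(x_t,a)\,dt=h\,r(x_k,a)+\crr_k$.
\end{lemma}

\begin{proof}
Let $\omega=h^HN_k$, and drop the subscripts $t_k,t_{k+1}$. If $\omega>1$, every term in \eqref{eq:step} is bounded by $C\omega^3$. Assume $\omega\le1$ and put $f_1=f\circ\phi^{-1}$. The left hand side is $f_1(x_{k+1})-f_1(\phi(x_k))$. If $\phi^a$ is the flow of $\si^a$, then \eqref{eq:drift} gives
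\[
x_{k+1}=\phi^a\big(x_k+hb^a(x_k)+O(h\omega+h^2)\big).
\]
Applying \eqref{eq:euler} to $\phi^a$ and to $\phi$, we find that the left hand side equals
\[
\big(\tsi_j^af_1\,\delta\zeta^j+(\si_i^a\si_j^a-\bsi_i\bsi_j)f_1\,\zeta^{2;ij}+hb^af\big)(x_k)+O(\omega^3+h\omega+h^2).
\]
By Proposition \ref{prop:flow}, $f_1=f-\bsi_if\,\delta\zeta^i+O(\omega^2)$ in $\cac_b^2$. Insert this and use \eqref{eq:geom}. The coefficient of $\zeta^{2;ij}$ becomes
\[
\big(\si_i^a\si_j^a-\bsi_i\bsi_j-\tsi^a_i\bsi_j-\tsi^a_j\bsi_i\big)f=\Theta^a_{ij}f ,
\]
which proves \eqref{eq:step}. The bracket in $\Theta^a_{ij}$ has zero average, whence the formula for $L$. The last claim follows from \eqref{eq:drift} and the boundedness of $r$.
\end{proof}

\subsection{Optimization over one step}

Fix $\ka>0$ and $\beta=\min(H,1-H)$. We set
\begin{equation}\label{eq:theta}
\la=\ka h^{-2\beta},\qquad\theta=\la h=\ka h^{1-2\beta},\qquad\ell=\ka/\rho .
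\end{equation}
The next lemma is the point where $\ka$ and $\rho$ merge into the effective temperature $\ell$.

\begin{lemma}\label{lem:soft}
Let $\ga$ be a policy. Suppose that for $k<\bk$,
\begin{equation}\label{eq:form}
\Delta_k=h^{1-\beta}g_k(a_k)\cdot\xi_k+h\,e_k(a_k)+h\,m_k(a_k)\cdot\xi^2_k+\crr_k .
\end{equation}
Here $g_k,e_k,m_k$ are $\cf_k$-measurable continuous functions on $U$, bounded by $C$, with $\bar g_k=0$ and
\begin{equation}\label{eq:slow}
h\sum_{k+1<\bk}\big(\|g_{k+1}-g_k\|_\infty+\|m_{k+1}-m_k\|_\infty\big)\le Ch^c .
\end{equation}
Then
\begin{equation}\label{eq:soft}
\be_0\sum_{k<\bk}\Big[\Delta_k-\theta\Ent(\ga_k|\mu)-h\Big(\bar e_k+\frac12\tr\bar m_k+\frac1{2\ell}\int|g_k|^2d\mu\Big)\Big]\le o(1).
\end{equation}
The left hand side is itself $o(1)$ if, for $k<\bk$,
\begin{equation}\label{eq:tilt}
\ga_k(da)\propto\exp\big(\ka^{-1}h^\beta g'_k(a)\cdot\hat\xi_k\big)\mu(da)
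\quad\text{with}\quad\|g'_k-g_k\|_\infty\le Ch^c .
\end{equation}
\end{lemma}

\begin{proof}
Given $\cf_k$, the action $a_k$ has law $\ga_k$ and is independent of $(\xi_k,\xi_k^2)$. On $\{k<\bk\}$ we thus have $\be[\Delta_k-\crr_k|\cf_k]=\int D_k\,d\ga_k$, where
\[
D_k=h^{1-\beta}g_k\cdot\hat\xi_k+h\,e_k+h\,m_k\cdot\hat\xi^2_k .
\]
Apply \eqref{eq:gibbs} to $D_k$. The third derivative of $s\mapsto\log\int e^{sD_k}d\mu$ is a centered third moment, so it is bounded by $(\osc D_k)^3\le Ch^{3-3\beta}Z_k^3$. Hence
\begin{align*}
\theta\log\int e^{D_k/\theta}d\mu
&=\bar D_k+\frac1{2\theta}\Var_\mu D_k+O\big(\theta^{-2}h^{3-3\beta}Z_k^3\big)\\
&=h\Big(\bar e_k+\bar m_k\cdot\hat\xi_k^2+\frac1{2\ka}\int(g_k\cdot\hat\xi_k)^2d\mu\Big)+O\big(h^{1+\beta}Z_k^3\big).
\end{align*}
Sum over $k<\bk$ and use Lemma \ref{lem:avg} with $f_k=\bar m_k$ and with $f_k=\int g_k\otimes g_k\,d\mu$. The left hand side of \eqref{eq:soft} is then equal to
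\[
o(1)-\theta\,\be_0\sum_{k<\bk}\Ent(\ga_k|\ga_k^*),\qquad \ga_k^*\propto e^{D_k/\theta}\mu .
\]
This proves the inequality. Next, a second order Taylor expansion of the logarithmic Laplace transform gives $\Ent(\ga|\ga')\le(\osc\log\frac{d\ga}{d\ga'})^2$. Under \eqref{eq:tilt} this oscillation is at most $C(h^{\beta+c}+h^{2\beta})Z_k$, so $\theta\Ent(\ga_k|\ga_k^*)=\crr_k$.
\end{proof}

\section{The limiting HJB equations}\label{sec:hjb}

Throughout this section $H\ne1/2$ and $\ell>0$ is arbitrary. We introduce the limiting control problems and establish the properties of their Hamiltonians.

\subsection{Limiting control setting}

In both regimes the limit involves a slow variable $y$, a set of controls $\ck$, and an equation in which the control only enters the drift:
\begin{equation}\label{eq:lim-dyn}
dy_t=b^\circ(y_t,u_t)\,dt+\si^\circ_j(y_t)\,d\zeta^j_t .
\end{equation}
It starts from the slow component $y_0$ of $x_0$. The value and the Hamiltonian are
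\begin{align}
\cv_\ell&=\esssup_u\ \be_0\Big[\int_0^Tr^\circ_\ell(y_t,u_t)\,dt+G(y_T)\Big],\label{eq:lim-val}\\
\ch_\ell(y,p)&=\sup_{u\in\ck}\big\{p\cdot b^\circ(y,u)+r^\circ_\ell(y,u)\big\}.\label{eq:ham}
\end{align}
In \eqref{eq:lim-val} the control $u$ is $(\cg_t)$-progressive, and bounded by a constant if $H>1/2$.

For $H>1/2$ we take $y=x$, $\si^\circ=\bsi$, $\ck=L^2(\mu;\R^d)$ and
\begin{equation}\label{eq:data-high}
b^\circ(y,u)=\bar b(y)+\int\tsi^a_j(y)\,u^j(a)\,\mu(da),
\qquad
r^\circ_\ell(y,u)=\bar r(y)-\frac\ell2\|u\|^2 .
\end{equation}
In this case
\begin{equation}\label{eq:ham-high}
\ch_\ell(y,p)=\bar r(y)+p\cdot\bar b(y)+\frac1{2\ell}\sum_j\int\big(p\cdot\tsi_j^a(y)\big)^2\mu(da).
\end{equation}

For $H<1/2$, and only then, we add an assumption which separates slow and fast variables.

\begin{hypothesis}\label{hyp:fiber}
We have $x=(y,z)\in\R^{m_1}\times\R^{m_2}$, where $m_1=0$ is allowed. The coefficients are periodic in $z$, which is viewed as a point of the torus $\T=\R^{m_2}/\mathbb Z^{m_2}$. The function $G$ and the $y$-component $\si^\circ_j$ of each $\si_j$ depend on $y$ only. In addition, one of the following holds.
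\begin{enumerate}[label=\textnormal{(\alph*)}]
\item There is $c>0$ such that $\sum_j\int(v\cdot\tsi_j^a(x))^2\mu(da)\ge c|v|^2$ for all $x$ and all $v\in\{0\}\times\R^{m_2}$.
\item The fields $\tsi^a_j$ do not depend on $y$ and span a finite dimensional space of vector fields. Together with their iterated brackets, they span the tangent space of $\T$ at every point.
\end{enumerate}
\end{hypothesis}

The span in (b) is automatically finite dimensional if $U$ is finite or if $\si$ is affine in a finite dimensional action. Under Hypothesis \ref{hyp:fiber} the fields $\tsi_j^a$ are tangent to the tori $\{y\}\times\T$. Hence $L$ and $\cq$ restrict to operators $L_y$ and $\cq_y$ on $\T$. The Donsker-Varadhan information of $\nu\in\cp(\T)$ is
\[
I_y(\nu)=\sup_{\psi\in\cac^\infty(\T)}\Big\{-\int\Big(L_y\psi+\frac12\cq_y(\psi)\Big)d\nu\Big\}\in[0,\infty].
\]
It is jointly lower semicontinuous. Denoting by $b^y$ the $y$-component of $b$, we take $\ck=\cp(\T)$ and
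\begin{equation}\label{eq:data-low}
b^\circ(y,\nu)=\int\bar b^y(y,z)\,\nu(dz),
\qquad
r^\circ_\ell(y,\nu)=\int\bar r(y,z)\,\nu(dz)-\ell\,I_y(\nu).
\end{equation}
The flow $\phi$ projects on the flow of $\si^\circ$ in the variable $y$, which is also denoted by $\phi$.

\subsection{Properties of the Hamiltonian}

\begin{lemma}\label{lem:ham}
The following assertions hold.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item If $H<1/2$, for each $(y,p)$ there is $\psi\in\cac^\infty(\T)$ such that
\begin{equation}\label{eq:cell}
\ca_{y,p}\psi:=L_y\psi+\frac1{2\ell}\cq_y(\psi)+p\cdot\bar b^y(y,\cdot)+\bar r(y,\cdot)=\ch_\ell(y,p)\quad\text{on }\T .
\end{equation}
Equivalently, $\ch_\ell(y,p)$ is the principal eigenvalue of $\ell L_y+p\cdot\bar b^y+\bar r$, with eigenfunction $e^{\psi/\ell}$.
\item The supremum in \eqref{eq:ham} is attained at some $u$ for which $b^\circ(\cdot,u)$ and $r_\ell^\circ(\cdot,u)$ are bounded and Lipschitz, and $\|b^\circ(\cdot,u)\|_\infty\le C(1+|p|)$.
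\item The function $\ch_\ell$ is bounded and Lipschitz on each set $\{|p|\le R\}$. For $\ell'<\ell$ there is $C_1$ such that, with $\iota=|p-p'|+(|p|+|p'|)|y-y'|$,
\begin{equation}\label{eq:struct}
\ch_\ell(y,p)-\ch_{\ell'}(y',p')\le C_1\big(1\wedge|y-y'|+\iota+\iota^2\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: The case $H>1/2$.} The maximizer is $u^j(a)=p\cdot\tsi^a_j(y)/\ell$, which gives (2). Let $S$ and $S'$ be the norms of $p\cdot\tsi(y)$ and $p'\cdot\tsi(y')$ in $L^2(\mu;\R^d)$. Then $S\le S'+C\iota$, so $S^2/\ell\le S'^2/\ell'+C\iota^2$. Item (3) now follows from \eqref{eq:ham-high}.

\smallskip\noindent
\emph{Step 2: The cell problem.} Let $H<1/2$. In case (b), expand $a\mapsto\tsi_j^a$ in an orthonormal family of $L^2(\mu)$. This writes $L$ as a finite sum of squares of vector fields with the same span as the $\tsi_j^a$. In both cases the semigroup of $L_y$ therefore has a smooth positive kernel, by H\"ormander's theorem and the strong maximum principle \cite{Ho,Bo}. The Feynman-Kac semigroup of $\ell L_y+p\cdot\bar b^y+\bar r$ is then compact and strongly positive on $\cac(\T)$. The Krein-Rutman theorem yields a positive eigenfunction $\varphi$, with eigenvalue $\Lambda$, and $\varphi$ is smooth by hypoellipticity. The function $\psi=\ell\log\varphi$ solves $\ca_{y,p}\psi=\Lambda$.

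The identity $\Lambda=\ch_\ell(y,p)$ is the formula of \cite{DV}. We recall the argument, since we need the maximizer. By definition of $I_y$,
\begin{equation}\label{eq:inf}
p\cdot b^\circ(y,\nu)+r^\circ_\ell(y,\nu)=\inf_{f\in\cac^\infty(\T)}\int\ca_{y,p}f\,d\nu .
\end{equation}
The choice $f=\psi$ gives $\ch_\ell\le\Lambda$. Let $\nu$ be an invariant probability measure of the diffusion operator $L^\psi=L_y+\ell^{-1}\cq_y(\psi,\cdot)$, where $\cq_y(\cdot,\cdot)$ is the bilinear form of $\cq_y$. Since $\ca_{y,p}(\psi+f)\ge\Lambda+L^\psi f$, the right hand side of \eqref{eq:inf} equals $\Lambda$ for this $\nu$. This proves (1) and shows that $\nu$ is a maximizer.

In case (b), $I_{y'}(\nu)$ is finite and does not depend on $y'$. In case (a), $\nu$ has a smooth positive density, and an integration by parts gives
\[
I_{y'}(\nu)=\sup_f\int\Big(X_{y'}\cdot\nabla f-\frac12\cq_{y'}(f)\Big)d\nu ,
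\]
with a vector field $X_{y'}$ which is bounded and Lipschitz in $y'$. By uniform ellipticity we may restrict the supremum to $\|\nabla f\|_{L^2(\nu)}\le C$. Hence $I_{y'}(\nu)$ is bounded and Lipschitz in $y'$, and (2) follows.

\smallskip\noindent
\emph{Step 3: Continuity.} Evaluating \eqref{eq:cell} at the extrema of $\psi$ gives $|\Lambda|\le C(1+|p|)$. In case (a), rescale the equation for $\varphi$ on balls of radius $(1+|p|)^{-1/2}$. The rescaled coefficients are bounded in $\cac^1$, uniformly in $(y,p)$. The Harnack inequality and the interior Schauder estimate \cite{GT} give $|\nabla\varphi|+|\nabla^2\varphi|\le C(1+|p|)\varphi$. Therefore
\[
|(L_{y'}-L_y)\varphi|\le C(1+|p|)\,(1\wedge|y-y'|)\,\varphi ,
\]
and this is trivially true in case (b). By \eqref{eq:inf},
\[
\ch_\ell(y',p')\le\max_\T\ca_{y',p'}\psi\le\ch_\ell(y,p)+C\big(|p-p'|+(1+|p|)(1\wedge|y-y'|)\big).
\]
Exchange the two points and use $\ch_\ell\le\ch_{\ell'}$ to obtain (3).
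\end{proof}

By item (2) there is a constant control $u^0$ with bounded running reward. The argument leading to \eqref{eq:cont-la} then shows that $\ell\mapsto\cv_\ell$ is nonincreasing and continuous in $L^\infty(\bp)$.

We shall compare two trajectories with a penalization adapted to \eqref{eq:struct}. Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,-2]$, $\chi=1$ on $[0,\infty)$ and $0\le\chi'\le1$. For $\ep\in(0,1)$ set
\[
w(Y)=\chi\big(\ep\log(|Y|/\ep)\big),
\qquad
w_t(y,y')=w\big(\phi_t^{-1}(y)-\phi_t^{-1}(y')\big).
\]
Then $w\in\cac^\infty_b$ vanishes near $0$, equals $1$ for $|Y|\ge\ep$, and satisfies $|Y||\nabla w(Y)|\le\ep$. The function $w_t$ is symmetric.

\begin{lemma}\label{lem:pen}
Let $\ell'<\ell$. There is a constant $K$ independent of $M$ and $\ep$, and a constant $C_M$ independent of $\ep$, with the following property. Set $K_t=K(1+T-t)$. Whenever $\|\zeta\|_{[0,t]}\le M$, we have at every $(y,y')$
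\begin{align}
\ch_\ell\big(y,K_t\nabla_yw_t\big)-\ch_{\ell'}\big(y',-K_t\nabla_{y'}w_t\big)&\le Kw_t+C_M\ep,\label{eq:pen-H}\\
|G(y)-G(y')|&\le Kw_t+C_M\ep .\label{eq:pen-G}
\end{align}
\end{lemma}

\begin{proof}
Let $Y=\phi_t^{-1}(y)-\phi_t^{-1}(y')$. By \eqref{eq:flow}, $|y-y'|\le C_M|Y|$. Either $|Y|<\ep$ or $w_t=1$, so $1\wedge|y-y'|\le w_t+C_M\ep$. The two momenta are $K_tD\phi_t^{-1}(y)^*\nabla w(Y)$ and $K_tD\phi_t^{-1}(y')^*\nabla w(Y)$. Hence $\iota\le C_M|Y||\nabla w(Y)|\le C_M\ep$. It suffices to take $K=C_1+\mathrm{Lip}(G)+2\|G\|_\infty$.
\end{proof}

\subsection{Viscosity solutions}

Fix a realization of $\zeta$. Let $v(t,y)$ be the value of the deterministic problem \eqref{eq:lim-dyn}--\eqref{eq:lim-val} started from $y$ at time $t$. In the pathwise case $\cv_\ell=v(0,y_0)$ almost surely, by measurable selection of nearly optimal controls. The corresponding rough HJB equation is
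\begin{equation}\label{eq:hjb}
dv+\ch_\ell(y,\nabla v)\,dt+\si_j^\circ\cdot\nabla v\,d\zeta^j=0,\qquad v(T,\cdot)=G .
\end{equation}
We interpret it through the flow transformation, as in \cite{DFG,CHT}. Namely $\hat v(t,Y)=v(t,\phi_t(Y))$ is required to be a viscosity solution, for $t\in[0,T)$, of
\begin{equation}\label{eq:hjb-flow}
\partial_t\hat v+\hat\ch_\ell(t,Y,\nabla\hat v)=0,
\qquad
\hat\ch_\ell(t,Y,P)=\ch_\ell\big(\phi_t(Y),(D\phi_t(Y)^{-1})^*P\big).
\end{equation}

\begin{proposition}\label{prop:visc}
The function $v$ is the unique bounded continuous viscosity solution of \eqref{eq:hjb}.
\end{proposition}

\begin{proof}
By \eqref{eq:var-const}, $\hat v$ is the value of a control problem for an ordinary differential equation. It is bounded and satisfies the dynamic programming principle. Along every trajectory, the derivative of a smooth function $f$ plus the running reward is at most $\partial_tf+\hat\ch_\ell(t,Y,\nabla f)$. The usual exit time argument then shows that the upper semicontinuous envelope of $\hat v$ is a subsolution. The constant controls of Lemma \ref{lem:ham}(2) show that the lower envelope is a supersolution. Moreover $|\hat v(t,\cdot)-G\circ\phi_T|\le C(T-t)$. Indeed $G\circ\phi_T$ is Lipschitz, and the speed is either bounded, or bounded by $C(1+\|u\|)$ with a quadratic cost in $u$.

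It remains to compare a bounded upper semicontinuous subsolution $v_1$ and a bounded lower semicontinuous supersolution $v_2$ with this terminal value. Let $\eta>1$. By \eqref{eq:ham},
\[
\eta\,\ch_\ell(y,p/\eta)\le\ch_{\eta\ell}(y,p)+(\eta-1)\|r\|_\infty .
\]
By doubling of variables \cite{CIL}, $\Phi(t,Y,Y')=\eta v_1(t,Y)-v_2(t,Y')$ thus satisfies in the viscosity sense
\[
\partial_t\Phi+\hat\ch_{\eta\ell}(t,Y,\nabla_Y\Phi)-\hat\ch_\ell(t,Y',-\nabla_{Y'}\Phi)+(\eta-1)\|r\|_\infty\ge0 .
\]
Apply Lemma \ref{lem:pen} to the pair $\ell<\eta\ell$. The smooth function
\[
(1+T-t)\big[Kw(Y-Y')+2C_M\ep+(\eta-1)(\|r\|_\infty+\|G\|_\infty)\big]
\]
satisfies the opposite inequality with a margin $C_M\ep$, and dominates $\Phi$ at time $T$. Its gradient is bounded, and the Hamiltonians are Lipschitz for bounded momenta. Adding a small multiple of $(1+|Y|^2+|Y'|^2)^{1/2}$ and looking at a maximum point, we see that it dominates $\Phi$ everywhere. Take $Y=Y'$, and let $\ep\to0$ and then $\eta\to1$. This gives $v_1\le v_2$, and hence both continuity and uniqueness.
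\end{proof}

\section{Convergence at the critical temperature}\label{sec:conv}

We now return to the sampled system. The parameters $\la,\theta,\ell$ are given by \eqref{eq:theta}, and $y_k$ is the slow component of $x_k$.

\subsection{Test functions and correctors}

A \emph{test sequence} is a sequence of $\cf_k$-measurable random functions $F_k$ of the slow variable with the following properties. For $k<\bk$ they belong to a fixed bounded subset of $\cac_b^\infty$, and
\[
\|F_k-F_l\|_{\cac^2_b}\le C|t_k-t_l|^\al\qquad\text{for }k,l<\bk .
\]
Given a test sequence and a policy, we put $p_k=\nabla F_k(y_k)$ and
\begin{equation}\label{eq:defD}
\begin{aligned}
\Delta_k&=\int_{t_k}^{t_{k+1}}r(x_t,a_k)\,dt+F_k(y_k^+)-F_k(y_k),\\
\cd&=\sum_{k<\bk}\big[\Delta_k-\theta\Ent(\ga_k|\mu)-h\,\ch_\ell(y_k,p_k)\big].
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:cons}
Let $H\ne1/2$, with Hypothesis \ref{hyp:fiber} if $H<1/2$. Let $\ep>0$ and let $(F_k)$ be a test sequence. Every policy satisfies $\be_0\cd\le T\ep+o(1)$, and some policy satisfies $\be_0\cd\ge-T\ep+o(1)$. The terms $o(1)$ depend on the test sequence only through its bounds.
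\end{proposition}

\begin{proof}
By \eqref{eq:drift} we have $|x_{k+1}-x_k|\le Ch^\al$ whenever $k+1<\bk$.

\smallskip\noindent
\emph{Step 1: The case $H>1/2$.} Here $h^H=h^{1-\beta}$, and the second level term in \eqref{eq:step} is $\crr_k$. So $\Delta_k$ has the form \eqref{eq:form} with
\[
g^j_k(a)=p_k\cdot\tsi^a_j(x_k),\qquad e_k(a)=r(x_k,a)+p_k\cdot b^a(x_k),\qquad m_k=0 .
\]
Condition \eqref{eq:slow} holds with $c=\al$. By \eqref{eq:ham-high}, Lemma \ref{lem:soft} gives both claims with $\ep=0$. The policy is defined recursively by \eqref{eq:tilt} with $g'_k=g_k$.

\smallskip\noindent
\emph{Step 2: Choice of correctors for $H<1/2$.} The variable $y$ solves an equation with bounded drift and uncontrolled noise coefficient. For $k,l<\bk$, the points $(y_k,p_k)$ therefore stay in a fixed compact set, and
\begin{equation}\label{eq:yp}
|y_k-y_l|+|p_k-p_l|\le C|t_k-t_l|^\al .
\end{equation}
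Furthermore \eqref{eq:drift} gives
\begin{equation}\label{eq:Delta-low}
\Delta_k=h\big(r(x_k,a_k)+p_k\cdot b^y(x_k,a_k)\big)+\crr_k .
\end{equation}
Here and below we use that, on $\{h^HN_k>1\}$, any bounded quantity is $\crr_k$.

By Lemma \ref{lem:ham} and compactness, there are $\delta_0>0$ and a finite set $\Psi\subset\cac^\infty(\T)$ with the following property. For every point of our compact set, some $\psi\in\Psi$ satisfies
\begin{equation}\label{eq:approx-cell}
\sup_\T|\ca_{y,p}\psi-\ch_\ell(y,p)|\le\ep
\end{equation}
for all $(y,p)$ within distance $\delta_0$ of this point.

Set $\tau=h^{1-2H}$, and split the indices into blocks of $\lceil\sqrt\tau/h\rceil$ consecutive steps. Each block lasts at most $2\sqrt\tau$, and there are $O(\tau^{-1/2})$ blocks. Let $k'$ be the first index of the block containing $k$. Choose measurably $\psi^{k'}\in\Psi$ associated with $(y_{k'},p_{k'})$, view it as a function of $x$, and transport it by the averaged flow:
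\[
\psi_k=\psi^{k'}\circ\phi_{t_{k'}t_k}^{-1}.
\]
For $k<\bk$ these functions are $\cf_k$-measurable and bounded in $\cac_b^\infty$. By \eqref{eq:flow},
\begin{equation}\label{eq:psi-close}
\|\psi_k-\psi^{k'}\|_{\cac_b^2}\le C\tau^{\al/2},
\end{equation}
and $\|\psi_{k+1}-\psi_k\|_{\cac_b^2}\le Ch^\al$ if $k+1<\bk$ is in the block of $k$.

\smallskip\noindent
\emph{Step 3: Corrected increments.} Set
\[
\Delta_k^*=\Delta_k+\tau\big(\psi_k(x_k^+)-\psi_k(x_k)\big).
\]
Inside a block $\psi_k(x_k^+)=\psi_{k+1}(x_{k+1})$, so the added terms telescope. Consequently
\[
\Big|\sum_{k<\bk}(\Delta^*_k-\Delta_k)\Big|\le C\sqrt\tau .
\]
Now multiply \eqref{eq:step} by $\tau$. We have $\tau h^H=h^{1-\beta}$ and $\tau h^{2H}=h$, while the drift and the remainder become $\crr_k$. In view of \eqref{eq:Delta-low}, $\Delta^*_k$ has the form \eqref{eq:form} with
\[
g_k^j(a)=\tsi_j^a\psi_k(x_k),\qquad
e_k(a)=r(x_k,a)+p_k\cdot b^y(x_k,a),\qquad
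m_k^{ij}(a)=\Theta_{ij}^a\psi_k(x_k).
\]
The left hand side of \eqref{eq:slow} is at most $C(h^\al+h\tau^{-1/2})$, so Lemma \ref{lem:soft} applies. By \eqref{eq:psi-close},
\[
\bar e_k+\frac12\tr\bar m_k+\frac1{2\ell}\int|g_k|^2d\mu=\ca_{y_k,p_k}\psi^{k'}(z_k)+O(\tau^{\al/2}).
\]
For small $h$, \eqref{eq:yp} and \eqref{eq:approx-cell} show that the first term on the right is within $\ep$ of $\ch_\ell(y_k,p_k)$. This proves the upper bound. For the lower bound, define the policy recursively by \eqref{eq:tilt} with $(g_k')^j(a)=\tsi_j^a\psi^{k'}(x_k)$. This choice is allowed by \eqref{eq:psi-close}.
\end{proof}

\subsection{Convergence of the value}

We can now state and prove the main result. It covers the pathwise and the non-anticipative problems at once.

\begin{theorem}\label{thm:main}
Assume Hypotheses \ref{hyp:noise} and \ref{hyp:coef} with $H\ne1/2$, and also Hypothesis \ref{hyp:fiber} if $H<1/2$. If $\la_h\,h^{2\min(H,1-H)}\to\ka\in(0,\infty)$, then
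\[
V^h_{\la_h}\longrightarrow\cv_{\ka/\rho}\qquad\text{in }L^1(\bp)\text{ as }h\to0 .
\]
Here $\cv$ is the value \eqref{eq:lim-val}, with the data \eqref{eq:data-high} if $H>1/2$ and \eqref{eq:data-low} if $H<1/2$.

In particular, let $\zeta$ be an fBm as in Proposition \ref{prop:fbm}. The pathwise value converges to $v(0,y_0)$, where $v$ solves \eqref{eq:hjb} with $\ell=\ka$. The non-anticipative value converges to the value of \eqref{eq:lim-val} over adapted controls, with $\ell=\ka/\rho_H$.
\end{theorem}

\begin{proof}
By \eqref{eq:cont-la} we may assume that $\la_h=\la$ is given by \eqref{eq:theta}. We run the sampled system together with a solution $\check y$ of \eqref{eq:lim-dyn}, called the guide, whose rewards are computed at a temperature $\ell'$ close to $\ell$. Fix a sign $\vs$: we take $\vs=1$ and $\ell'<\ell$ for the upper bound, and $\vs=-1$ and $\ell'>\ell$ for the lower bound. Fix also $M$ and $\ep$, and take $K$ from Lemma \ref{lem:pen} for this pair of temperatures. Below $C_M$ does not depend on $\ep$, and $C_0$ depends neither on $M$ nor on $\ep$. Infinite costs only occur on the side where they make the inequalities trivial.

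\smallskip\noindent
\emph{Step 1: A comparison inequality.} Consider any policy, and any guide with a drift bounded by a constant such that $\check y_k=\check y_{t_k}$ is $\cf_k$-measurable. Call $u$ its control. Set $w_k=w_{t_k}(y_k,\check y_k)$, $K_k=K_{t_k}$ and
\[
F_k=\vs K_k\,w_{t_k}(\cdot,\check y_k),
\qquad
p_k=\nabla F_k(y_k),
\qquad
\check p_k=-\vs K_k\nabla_{y'}w_{t_k}(y_k,\check y_k).
\]
By \eqref{eq:flow} and \eqref{eq:drift}, $(F_k)$ is a test sequence. For $k<\bk$, $|\check p_k|$ is bounded by a constant which depends on $M$ and $\ep$ but not on the guide.

By the flow property $w_{k+1}=w_{t_k}(y_k^+,\check y_k^+)$, where $\check y_k^+=\phi^{-1}_{t_kt_{k+1}}(\check y_{k+1})$. If $h^HN_k\le1$, then \eqref{eq:flow} and \eqref{eq:drift} give
\[
|y_k^+-y_k|\le Ch^HZ_k,
\qquad
\check y_k^+-\check y_k=\int_{t_k}^{t_{k+1}}b^\circ(\check y_t,u_t)\,dt+\crr_k .
\]
A Taylor expansion in the second variable thus yields, for $k<\bk$,
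\begin{multline}\label{eq:incr}
\vs\,(K_{k+1}w_{k+1}-K_kw_k)=F_k(y_k^+)-F_k(y_k)\\
-\int_{t_k}^{t_{k+1}}\check p_k\cdot b^\circ(\check y_t,u_t)\,dt-\vs hKw_k+\crr_k .
\end{multline}
This also holds if $h^HN_k>1$, since all terms are bounded.

Let $\cd$ be given by \eqref{eq:defD}, and define its analogue for the guide:
\[
\check\cd=\sum_{k<\bk}\Big[h\,\ch_{\ell'}(\check y_k,\check p_k)-\int_{t_k}^{t_{k+1}}\big(\check p_k\cdot b^\circ(\check y_t,u_t)+r^\circ_{\ell'}(\check y_t,u_t)\big)dt\Big].
\]
Let $S$ and $\check S$ be the running rewards of the agent and of the guide on $[0,t_{\bk}]$, costs included. Summing \eqref{eq:incr} and using $w_0=0$, we get
\[
S-\check S+\vs K_{\bk}w_{\bk}=\cd+\check\cd+h\sum_{k<\bk}\big[\ch_\ell(y_k,p_k)-\ch_{\ell'}(\check y_k,\check p_k)-\vs Kw_k\big]+o(1).
\]
Multiply by $\vs$ and apply \eqref{eq:pen-H}, with the roles of the two points exchanged if $\vs=-1$. This gives
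\[
\vs(S-\check S)+K_{\bk}w_{\bk}\le\vs(\cd+\check\cd)+C_M\ep+o(1).
\]
After time $t_{\bk}$, let the guide use the control $u^0$ if $\vs=1$, and let the agent use $\mu$ if $\vs=-1$. Call $R$ and $\check R$ the total rewards. On $\Omega_M$ we have $\bk=n$, and the terminal rewards are compared by \eqref{eq:pen-G}. Off $\Omega_M$, the difference of the remaining rewards, multiplied by $\vs$, is at most $C_0$. Therefore
\begin{equation}\label{eq:compare}
\vs\,\be_0[R-\check R]\le\vs\,\be_0[\cd+\check\cd]+C_M\ep+C_0\,\bp(\Omega_M^c|\cg_0)+o(1).
\end{equation}

\smallskip\noindent
\emph{Step 2: Upper bound.} Let $\vs=1$ and let $\ga$ be any policy. We build the guide from the controls of Lemma \ref{lem:ham}(2), for momenta in the bounded range of $\check p_k$. Their drifts are uniformly bounded. Hence for $k<\bk$ the pair $(\check y_k,\check p_k)$ lies in a fixed compact set. There is a finite family of such controls such that, at each point of this set, one of them is $\ep$-optimal in the definition of $\ch_{\ell'}$. On $[t_k,t_{k+1})$ the guide uses the first one which is $\ep$-optimal at $(\check y_k,\check p_k)$. The drift and the reward of these controls are bounded and Lipschitz, so $\check\cd\le T\ep+o(1)$. Proposition \ref{prop:cons} gives $\be_0\cd\le T\ep+o(1)$.

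For every fixed value of $(\upsilon_k)$, the control of the guide is admissible in \eqref{eq:lim-val}. Since $(\upsilon_k)$ is independent of $\cg_T$, Fubini's theorem yields $\be_0\check R\le\cv_{\ell'}$. All the bounds are uniform in $\ga$, so \eqref{eq:compare} implies
\[
V_\la^h\le\cv_{\ell'}+C_M\ep+C_0\,\bp(\Omega_M^c|\cg_0)+o(1).
\]
Let successively $h\to0$, $\ep\to0$, $M\to\infty$ and $\ell'\uparrow\ell$. We obtain $\be(V^h_\la-\cv_\ell)^+\to0$.

\smallskip\noindent
\emph{Step 3: Lower bound.} Let $\vs=-1$ and let $u$ be any admissible control in \eqref{eq:lim-val}. It determines the guide and the test sequence. By \eqref{eq:ham}, the integrand in $\check\cd$ is at most $\ch_{\ell'}(\check y_t,\check p_k)$. Lemma \ref{lem:ham}(3) and \eqref{eq:drift} then give $\check\cd\ge o(1)$. Choose the policy of Proposition \ref{prop:cons}, for which $\be_0\cd\ge-T\ep+o(1)$. By \eqref{eq:compare},
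\[
\be_0\check R\le V^h_\la+C_M\ep+C_0\,\bp(\Omega_M^c|\cg_0)+o(1).
\]
Hence $\be(\be_0\check R-V^h_\la)^+\to0$ for each $u$. The essential supremum $\cv_{\ell'}$ is an increasing limit of maxima of finitely many variables $\be_0\check R$, so $\be(\cv_{\ell'}-V^h_\la)^+\to0$. Letting $\ell'\downarrow\ell$ proves the convergence. The statements about fBm follow from Propositions \ref{prop:fbm} and \ref{prop:visc}.
\end{proof}

\subsection{The case of Brownian regularity}

For $H=1/2$ the diffusion created by sampling has speed one and remains in the limit. Fix a realization of $\zeta$. On an auxiliary space, let $X$ be the diffusion with time dependent generator
\[
f\longmapsto\big((L+\bar b)(f\circ\phi_t^{-1})\big)\circ\phi_t .
\]
It solves a Stratonovich equation driven by a cylindrical Brownian motion on $L^2(\mu;\R^d)$, whose coefficients are the pullbacks of $\bar b$ and $\tsi_j^a$ by $\phi_t$. This residual noise is familiar in the non-anticipative theory \cite{BT,Ko}. Define $v$ by
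\begin{equation}\label{eq:fk}
v(t,\phi_t(x))=\ka\log\mathbb E_{t,x}\exp\Big(\frac1\ka\Big[\int_t^T\bar r(\phi_s(X_s))\,ds+G(\phi_T(X_T))\Big]\Big),
\end{equation}
where the expectation bears on $X$ only. Thus $e^{v/\ka}$ is the Feynman-Kac solution of a linear rough equation \cite{DFS}, and $v$ solves \eqref{eq:hjb-intro} in this sense.

\begin{theorem}\label{thm:half}
Assume Hypotheses \ref{hyp:noise} and \ref{hyp:coef} in the pathwise case, with $H=1/2$ and $\rho=1$. If $\la_hh\to\ka\in(0,\infty)$, then $V^h_{\la_h}\to v(0,x_0)$ in $L^1(\bp)$, where $v$ is given by \eqref{eq:fk}.
\end{theorem}

\begin{proof}
By \eqref{eq:cont-la} we may take $\theta=\ka$. Both sides are $1$-Lipschitz in $G$ for the supremum norm, so we may assume $G\in\cac_b^\infty$. Both are bounded by $R_0$ and $\Omega_M\in\cg_0$, so it is enough to work on $\Omega_M$.

There the coefficients of $X$ are continuous in time and bounded in $\cac_b^\infty$. By the theory of possibly degenerate Kolmogorov equations \cite[Section 3.2]{SV}, the expectation in \eqref{eq:fk} is a classical solution of the backward equation, with spatial derivatives of every order bounded in terms of $M$. It is also bounded away from zero. Hence $\hat v(t,\cdot)=v(t,\phi_t(\cdot))$ satisfies
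\[
\partial_t\hat v=-(\ca v)\circ\phi_t,
\qquad\text{where}\quad
\ca f=Lf+\bar bf+\bar r+\frac1{2\ka}\cq(f).
\]
In particular $t\mapsto v(t,\cdot)$ is $\al$-H\"older in each $\cac^q_b$. With $F_k=v(t_k,\cdot)$, the equation gives
\begin{equation}\label{eq:half}
F_{k+1}(x_{k+1})-F_k(x_k^+)=-h\,\ca F_k(x_k)+O(h^{1+\al}).
\end{equation}
Define $\Delta_k$ by \eqref{eq:defD} with $y=x$. By Lemma \ref{lem:step} it has the form \eqref{eq:form}, with
\[
g_k^j(a)=\tsi_j^aF_k(x_k),\qquad e_k(a)=r(x_k,a)+b^aF_k(x_k),\qquad m_k^{ij}(a)=\Theta_{ij}^aF_k(x_k),
\]
and \eqref{eq:slow} holds with $c=\al$. The term subtracted in \eqref{eq:soft} is $h\,\ca F_k(x_k)$. By \eqref{eq:half} the sum telescopes, and the left hand side of \eqref{eq:soft} is $J^h_\la(\ga)-v(0,x_0)+O(h^\al)$. The two assertions of Lemma \ref{lem:soft} conclude the proof.
\end{proof}

\subsection{The price of non-anticipation}

In Theorem \ref{thm:main} information matters in two ways: through the constant $\rho$, and through the adaptedness of the limiting control. When $\si^\circ=0$ only the first one remains.

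\begin{corollary}\label{cor:adapted}
Let $\zeta$ be an fBm as in Proposition \ref{prop:fbm}, and let the assumptions of Theorem \ref{thm:main} hold. Let $\la=\ka h^{-2\beta}$. Denote the pathwise and non-anticipative values by $V^{h,\mathrm{pw}}$ and $V^{h,\mathrm{na}}$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item If $\si^\circ=0$, and in particular if $H<1/2$ and $m_1=0$, then
\[
V^{h,\mathrm{na}}_\la-V^{h,\mathrm{pw}}_{\la/\rho_H}\longrightarrow0\qquad\text{in }L^1(\bp).
\]
\item Let $H<1/2$, $m_1=0$, $G=0$ and $\ell=\ka/\rho_H$. Let $\Lambda$ and $e^{\psi/\ell}$ be the principal eigenvalue and eigenfunction of $\ell L+\bar r$. Then $V^{h,\mathrm{na}}_\la\to T\Lambda$. This limit is achieved by the policy
\[
\ga_k(da)\propto\exp\Big(\frac1\ka\,\nabla\psi(x_{t_k})\cdot\si_j(x_{t_k},a)\ \be\big[\delta\zeta^j_{t_kt_{k+1}}\big|\cg_{t_k}\big]\Big)\mu(da).
\]
\end{enumerate}
\end{corollary}

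\begin{proof}
If $\si^\circ=0$ the limiting problem is deterministic, so $\cv_\ell$ does not depend on the filtration. Both values in (1) then converge to $\cv_{\ka/\rho_H}$.

In (2) we have $\cv_\ell=T\Lambda$. For $k<\bk$ the policy is the one built in Proposition \ref{prop:cons}, with $F_k=0$, $\Psi=\{\psi\}$ and $\ep=0$. Its expected reward up to $t_{\bk}$ is therefore $\Lambda\,\be t_{\bk}+o(1)$. Its entropy cost at any step is at most $Ch|\hat\xi_k|^2$, with $C$ independent of $M$. The steps $k\ge\bk$ thus contribute at most $C\,\bp(\Omega_M^c)^{1/2}$ in absolute value. Let $h\to0$ and then $M\to\infty$.
\end{proof}

\subsection{Sharpness of the critical temperature}

We close the paper by showing that the order \eqref{eq:crit} cannot be changed.

\begin{corollary}\label{cor:sharp}
Assume Hypotheses \ref{hyp:noise} and \ref{hyp:coef} with $H\ne1/2$. Suppose that the coefficients are periodic in $x$ and satisfy condition \textnormal{(a)} or \textnormal{(b)} of Hypothesis \ref{hyp:fiber} with $z=x$. Let $r=r(x)$ and $G=0$. The following limits hold in $L^1(\bp)$.
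\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item If $\la_hh^{2\beta}\to0$, then $V^h_{\la_h}\to T\max r$.
\item If $\la_hh^{2\beta}\to\infty$, then $V^h_{\la_h}-J^h(\mu)\to0$, where $J^h(\mu)$ is the reward of the policy $\ga_k=\mu$.
\end{enumerate}
\end{corollary}

\begin{proof}
\emph{Step 1: Low temperatures.} We have $V^h_\la\le T\max r$, and $V^h_\la$ is nonincreasing in $\la$. By Theorem \ref{thm:main} it suffices to show that $\be\cv_\ell\to T\max r$ as $\ell\to0$. Let $x_*$ maximize $r$.

For $H<1/2$ we have $\cv_\ell=T\max_\nu(\int r\,d\nu-\ell I(\nu))$. If $\nu$ has a smooth positive density $f$, an integration by parts gives
\[
I(\nu)\le\frac18\sum_j\int_U\int_\T\frac{(\operatorname{div}(f\tsi_j^a))^2}{f}\,dz\,\mu(da)<\infty .
\]
Such measures approximate $\delta_{x_*}$, and the claim follows.

For $H>1/2$ the fields $X_u=b^\circ(\cdot,u)-\bar b$ form a bracket generating linear space. By the Chow-Rashevskii theorem, every point is steered to $x_*$ by $\dot y=X_{u_t}(y)$ with a piecewise constant control on $[0,1]$. Fix $\ep>0$. By compactness, finitely many of these controls suffice to bring every point within distance $\ep$ of $x_*$. At each multiple of a small time $\delta$, apply the relevant one, accelerated by a factor $1/\eta$, and then use $u=0$. On $\Omega_M$, formula \eqref{eq:var-const}, the bound \eqref{eq:flow} and Gronwall's lemma show that the state is within $2\ep$ of $x_*$ after time $\eta$, if $\eta$ is small. It stays within $3\ep$ until the next multiple of $\delta$, if $\delta$ is small. This control is adapted and bounded, so its cost vanishes with $\ell$. Let successively $\ell\to0$, $\eta\to0$, $\delta\to0$, $M\to\infty$ and $\ep\to0$.

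\smallskip\noindent
\emph{Step 2: High temperatures.} We display the dependence on $r$. Since $J^h(\mu)$ is odd in $r$, for every $\ka$ and all small $h$ we have
\[
0\le V^h_{\la_h}(r)-J^h(\mu)\le V^h_{\ka h^{-2\beta}}(r)+V^h_{\ka h^{-2\beta}}(-r).
\]
By Theorem \ref{thm:main} it suffices to show that $\cv_\ell(r)$ converges in $L^1$, as $\ell\to\infty$, to a linear function of $r$.

For $H<1/2$, replacing $\psi$ by small multiples of $\psi$ in the definition of $I$ shows that $I(\nu)=0$ exactly when $\nu$ is invariant for $L$. The invariant measure $\pi$ is unique, since the kernel of $L$ is positive. A maximizer $\nu_\ell$ satisfies $\ell I(\nu_\ell)\le2\|r\|_\infty$. By lower semicontinuity $\nu_\ell\to\pi$, and so $\cv_\ell\to T\int r\,d\pi$.

For $H>1/2$, let $y^0$ be the trajectory of the control $u=0$. On $\Omega_M$, formula \eqref{eq:var-const} and Gronwall's lemma give $\sup_t|y_t-y^0_t|\le C_M\int_0^T\|u_t\|\,dt$. The cost is quadratic, so
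\[
0\le\cv_\ell-\be_0\int_0^Tr(y^0_t)\,dt\le\frac{C_M}\ell+2R_0\,\bp(\Omega_M^c|\cg_0).
\]
Letting $\ell\to\infty$ and then $M\to\infty$ ends the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC}
A.~L. Allan and S.~N. Cohen.
\newblock Pathwise stochastic control with applications to robust filtering.
\newblock {\em Ann. Appl. Probab.}, 30(5):2274--2310, 2020.

\bibitem{ACHT}
E.~Ashkarian, P.~Chakraborty, H.~Honnappa, and S.~Tindel.
\newblock The Pontryagin maximum principle and $Q$-functions in rough environments.
\newblock arXiv:2601.05354, 2026.

\bibitem{BT}
C.~Bender and N.~T. Thuan.
\newblock On the grid-sampling limit SDE.
\newblock Preprint, 2024.

\bibitem{Bo}
J.-M. Bony.
\newblock Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es.
\newblock {\em Ann. Inst. Fourier}, 19(1):277--304, 1969.

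\bibitem{CHT}
P.~Chakraborty, H.~Honnappa, and S.~Tindel.
\newblock Pathwise relaxed optimal control of rough differential equations.
\newblock arXiv:2402.17900, 2024.

\bibitem{CIL}
M.~G. Crandall, H.~Ishii, and P.-L. Lions.
\newblock User's guide to viscosity solutions of second order partial differential equations.
\newblock {\em Bull. Amer. Math. Soc.}, 27(1):1--67, 1992.

\bibitem{DFG}
J.~Diehl, P.~K. Friz, and P.~Gassiat.
\newblock Stochastic control with rough paths.
\newblock {\em Appl. Math. Optim.}, 75:285--315, 2017.

\bibitem{DFS}
J.~Diehl, P.~K. Friz, and W.~Stannat.
\newblock Stochastic partial differential equations: a rough paths view on weak solutions via Feynman-Kac.
\newblock {\em Ann. Fac. Sci. Toulouse Math.}, 26(4):911--947, 2017.

\bibitem{DV}
M.~D. Donsker and S.~R.~S. Varadhan.
\newblock On a variational formula for the principal eigenvalue for operators with maximum principle.
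\newblock {\em Proc. Nat. Acad. Sci. U.S.A.}, 72:780--783, 1975.

\bibitem{DE}
P.~Dupuis and R.~S. Ellis.
\newblock {\em A weak convergence approach to the theory of large deviations}.
\newblock Wiley, 1997.

\bibitem{Ev}
L.~C. Evans.
\newblock The perturbed test function method for viscosity solutions of nonlinear PDE.
\newblock {\em Proc. Roy. Soc. Edinburgh Sect. A}, 111:359--375, 1989.

\bibitem{FK}
J.~Feng and T.~G. Kurtz.
\newblock {\em Large deviations for stochastic processes}.
\newblock American Mathematical Society, 2006.

\bibitem{FV}
P.~K. Friz and N.~B. Victoir.
\newblock {\em Multidimensional stochastic processes as rough paths}.
\newblock Cambridge University Press, 2010.

\bibitem{GG}
S.~Gailus and I.~Gasteratos.
\newblock Large deviations of slow-fast systems driven by fractional Brownian motion.
\newblock arXiv:2210.03678, 2022.

\bibitem{GT}
D.~Gilbarg and N.~S. Trudinger.
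\newblock {\em Elliptic partial differential equations of second order}.
\newblock Springer, second edition, 1983.

\bibitem{GN}
G.~Gripenberg and I.~Norros.
\newblock On the prediction of fractional Brownian motion.
\newblock {\em J. Appl. Probab.}, 33(2):400--410, 1996.

\bibitem{GMR}
P.~Guasoni, Y.~Mishura, and M.~R\'asonyi.
\newblock High-frequency trading with fractional Brownian motion.
\newblock {\em Finance Stoch.}, 25(2):277--310, 2021.

\bibitem{HL1}
M.~Hairer and X.-M. Li.
\newblock Averaging dynamics driven by fractional Brownian motion.
\newblock {\em Ann. Probab.}, 48(4):1826--1860, 2020.

\bibitem{HL2}
M.~Hairer and X.-M. Li.
\newblock Generating diffusions with fractional Brownian motion.
\newblock {\em Comm. Math. Phys.}, 396:91--141, 2022.

\bibitem{Ho}
L.~H\"ormander.
\newblock Hypoelliptic second order differential equations.
\newblock {\em Acta Math.}, 119:147--171, 1967.

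\bibitem{ICC}
A.~Iannucci, D.~Crisan, and T.~Cass.
\newblock Pathwise optimal control and rough fractional Hamilton-Jacobi-Bellman equations for rough-fractional dynamics.
\newblock arXiv:2411.05488, 2024.

\bibitem{JOZ}
Y.~Jia, D.~Ouyang, and Y.~Zhang.
\newblock Accuracy of discretely sampled stochastic policies in continuous-time reinforcement learning.
\newblock arXiv:2503.09981, 2025.

\bibitem{KY}
J.~Kim and I.~Yang.
\newblock Maximum entropy optimal control of continuous-time dynamical systems.
\newblock {\em IEEE Trans. Automat. Control}, 68(4):2018--2033, 2022.

\bibitem{Ko}
B.~Kotlov.
\newblock Strong relaxed dynamics in stochastic control.
\newblock arXiv:2611.10590, 2026.

\bibitem{KS}
N.~N. Krasovskii and A.~I. Subbotin.
\newblock {\em Game-theoretical control problems}.
\newblock Springer, 1988.

\bibitem{NP}
C.~J. Nuzman and H.~V. Poor.
\newblock Linear estimation of self-similar processes via Lamperti's transformation.
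\newblock {\em J. Appl. Probab.}, 37(2):429--452, 2000.

\bibitem{Ro}
L.~C.~G. Rogers.
\newblock Arbitrage with fractional Brownian motion.
\newblock {\em Math. Finance}, 7(1):95--105, 1997.

\bibitem{SV}
D.~W. Stroock and S.~R.~S. Varadhan.
\newblock {\em Multidimensional diffusion processes}.
\newblock Springer, 1979.

\bibitem{WZZ}
H.~Wang, T.~Zariphopoulou, and X.~Y. Zhou.
\newblock Reinforcement learning in continuous time and space: a stochastic control approach.
\newblock {\em J. Mach. Learn. Res.}, 21(198):1--34, 2020.

\bibitem{YW}
T.~Yamada and S.~Watanabe.
\newblock On the uniqueness of solutions of stochastic differential equations.
\newblock {\em J. Math. Kyoto Univ.}, 11:155--167, 1971.

\end{thebibliography}

\end{document}
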